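\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\Sph}{\mathbb S}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{A Theory of Conditional Collapse under Self-Repair:\\ Low-Rank Conditionals Admit Low-Rank Ablations}
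\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projecting a subspace out of a network's weights changes what its layers compute, so a conditional that was carried by a few directions may reappear along others. We ask whether a network can keep escaping in this way. Must a low-rank conditional be removable by a low-rank ablation?

We prove that it must, for the ablation that removes one subspace from every matrix writing into the residual stream. First, suppose that in each ablated network the contrast between the two branches spans at most $r$ directions, which may move with the ablation. Then some ablation of rank at most $12r^2$ collapses every matched pair exactly. The bound is independent of the width, the depth, the number of pairs and the strength of the interactions. Second, with no low-rank hypothesis, some ablation of that rank makes the $r+1$ largest singular values of the surviving contrast equal. This gives an Eckart--Young bound for a representation that reacts to being projected. Third, the rank $r$ that suffices without self-repair does not suffice with it. A conditional carried by $r$ directions can survive every ablation of rank at most $2^{r-1}$ that leaves an odd number of dimensions.

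The upper bound rests on a new covering theorem for complex Grassmannians, proved with a Steenrod operation and the Adams--Novikov spectral sequence. It is an existence result. It supplies no efficient algorithm and does not control the effect of the edit on other behaviors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A standard way to remove a behavior from a network is to collect activation differences between matched inputs, find the few directions that explain them, and project those directions out of the weights \cite{arditi,khemais1}. If the activations stayed as they were, the Eckart--Young theorem \cite{eckart} would justify this: differences that span $r$ directions are removed by a projection of rank $r$. But the edited network recomputes its activations, and later components can restore what was taken away \cite{mcgrath}. The subspace to be removed depends on which subspace is removed.

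Khemais \cite{khemais1} calls the intended outcome \emph{conditional collapse}: two inputs that took opposite branches of a conditional receive the same output. His model assumes that the conditional has low-rank support and that the rest of the computation is stable under the edit. Stability carries his collapse theorem, and he points out that low rank is used in none of his proofs. He also computes, for one block, the interaction through which stability fails, and leaves open how to obtain an ablation with a desired outcome.

We drop stability and make low rank do the work. For a subspace $U\subseteq\R^d$, let $F_U(x)$ be the final residual state of the network from whose weights $U$ has been removed. For a distribution of matched pairs $(x_A,x_B)$ put
\[
\delta_U=F_U(x_A)-F_U(x_B),\qquad C(U)=\E\,\delta_U\delta_U^{\top},
\]
and write $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. The only regularity we ask of the network is continuity.

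\paragraph{Collapse under self-repair (Section~\ref{sec:collapse}).}
For every network and every $r\ge1$ there is a subspace $U$ with
\[
\dim U\le12r^2,\qquad \lambda_1\bigl(C(U)\bigr)=\lambda_{r+1}\bigl(C(U)\bigr).
\]
If the contrast always has rank at most $r$, the right side is zero and all pairs collapse. If it is always close to rank $r$, all linear readouts nearly collapse, including readouts fitted after the edit. A network can resist all low-rank ablations only by spreading the conditional over more directions when some of them are applied.

\paragraph{Covering theorem (Section~\ref{sec:cover}).}
A spectral gap at every $U$ would cover a Grassmannian by $r$ open sets, on each of which $U^\perp$ contains a small, continuously varying subspace. We show that no such cover exists when $\dim U^\perp$ is a multiple of $2p$, for an odd prime $p>r$, and $\dim U$ is at least about $2p(p+r)$.

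\paragraph{The price of self-repair (Section~\ref{sec:price}).}
Some arithmetic condition on the rank is necessary. We construct a network whose contrast always has rank at most $r$ and which is not collapsed by any ablation of rank $k\le2^{r-1}$ with $d-k$ odd. The worst-case rank needed for collapse lies between $r+1$ and $12r^2$, and equals $2$ when $r=1$.

\section{Related Work}
\label{sec:related}

\paragraph{Weight-space edits and self-repair.}
The edit studied here is the weight orthogonalization of Arditi et al.\ \cite{arditi}, at arbitrary rank. Compensation after an ablation is documented in \cite{mcgrath} and reexamined in \cite{ahmad}. Khemais gives a collapse criterion for one pair and a given set of deleted carriers \cite{khemais1}, and analyzes the interaction across layers \cite{khemais2}. Those results describe a given edit. Labunets \cite{labunets} reports that training which raises the stable rank of refusal activations can weaken ablation attacks. Theorem~\ref{thm:main} is a converse in principle: to keep a linearly readable contrast under all low-rank ablations, some such spreading is necessary.

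\paragraph{Linear concept erasure.}
INLP \cite{inlp} and LEACE \cite{leace} erase information from a fixed representation. Concept scrubbing \cite{leace} treats the layers in order, with a new eraser for each. No circularity arises in these methods, because an eraser never changes its own input. It does arise when one subspace is removed throughout the network.

\paragraph{Fixed points and fields of quadratic forms.}
Two topological results come closest to ours. The subspace fixed point theorem \cite{hlm,hmm} says that for any $k$ continuous maps $f_i$ from the Grassmannian of $k$-planes to $\R^d$, some $U$ contains all the $f_i(U)$. It immediately collapses $N$ pairs at rank $N$. It would give rank $r$ if the contrast were spanned by $r$ vectors depending continuously on $U$. A rank bound does not provide such vectors, as Theorem~\ref{thm:hydra} shows.

Dol'nikov and Karasev \cite[Theorem 2]{dk} prove that a continuous field of quadratic forms on the $n$-planes of $\R^d$ is somewhere a multiple of the Euclidean form, if $n$ is twice a prime power and $d$ is large enough in terms of $n$. Their general bound on $d$ is not explicit, and any conclusion of this form needs $d\ge2n-1$. In our terms it removes about half of the residual stream or more. For odd $n$ that statement fails; see \cite{dk}, and \cite{bit} for counterexamples built from constructions of Floyd and of Hsiang and Hsiang. The role of parity in Section~\ref{sec:price} is anticipated there.

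\paragraph{Sources of the method.}
Bounding the size of a cover by a product of classes goes back to Lusternik, Schnirelmann and Schwarz \cite{schwarz}. We use the transfer of Becker and Gottlieb \cite{bg}, Sullivan's Adams maps \cite{sullivan}, and the stable obstruction to sections as presented by Klein and Williams \cite{kw}. Excluding differentials by the weights of such maps is an established idea; see \cite{bh,ch}. Derivations $D$ with $D^p=0$ on the cohomology of Grassmannians are studied, for a different $D$, by Elias and Qi \cite{eq}.

\paragraph{What is new here.}
To our knowledge the following are new: (i) a bound on the codimension needed to force a multiple top eigenvalue that does not depend on the ambient dimension, and is moreover quadratic (Theorems~\ref{thm:main} and~\ref{thm:cover}); (ii) the resulting collapse theorems for whole distributions, with no bound on interactions (Corollaries~\ref{cor:exact}--\ref{cor:all}); and (iii) networks in which self-repair provably raises the rank needed for collapse (Theorem~\ref{thm:hydra}).

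\section{Problem Formulation}
\label{sec:problem}

A \emph{residual network} of width $d$ maps a token sequence $x$ of length $T$ to states $H_l\in\R^{d\times T}$ by
\[
H_0=W_0\,\phi_0(x),\qquad H_l=H_{l-1}+W_l\,\phi_l(H_{l-1}),\quad l=1,\dots,L,
\]
where $\phi_1,\dots,\phi_L$ are continuous. Biases and positional embeddings are absorbed into the $W_l$. This includes transformers with softmax attention, continuous activation functions and pre-normalization with a positive regularizer. The output state $F(x)$ is the last column of $H_L$, possibly multiplied by a continuous scalar function of itself. The scalar accounts for a final RMSNorm, whose gain we regard as part of the readout.

Let $P_U$ be the orthogonal projector onto a subspace $U\subseteq\R^d$. The \emph{ablation} of $U$ is the edit
\[
W_l\longmapsto(I-P_U)W_l,\qquad l=0,\dots,L,
\]
and its \emph{rank} is $\dim U$. We write $F_U$ for the output state of the edited network, with every layer recomputed.

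\paragraph{What we analyze.}
Fix a distribution on a finite set of matched pairs $(x_A,x_B)$, of any size, and define $\delta_U$ and $C(U)$ as in the introduction. For a readout $s(x)=\psi^\top F_U(x)+b$,
\begin{equation}
\label{eq:readout}
\E\bigl(s(x_A)-s(x_B)\bigr)^2=\psi^\top C(U)\psi\le\lambda_1\bigl(C(U)\bigr)\|\psi\|^2 .
\end{equation}
We say that $U$ \emph{collapses} the conditional if $C(U)=0$. Then the two members of every pair have the same output state, and hence the same logits. This asks more than the equality of one readout on one pair considered in \cite{khemais1}. A single readout can always be silenced by taking $\psi\in U$, which may leave the conditional intact in the residual stream.

\section{Abstract Self-Repair Model}
\label{sec:model}

\subsection{Contrast Fields}

Let $\Gr_k(\R^d)$ be the Grassmannian of $k$-dimensional subspaces.

\begin{definition}[Contrast field]
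A \emph{contrast field} on $\Gr_k(\R^d)$ is a continuous map $U\mapsto C(U)$ to the positive semidefinite $d\times d$ matrices such that the range of $C(U)$ lies in $U^\perp$.
\end{definition}

The matrix $C(U)$ of a network is a contrast field for every $k$. Indeed, by induction on $l$, the columns of the ablated $H_l$ lie in $U^\perp$ and depend continuously on $P_U$. Conversely, networks obey no further constraint.

\begin{lemma}[Realization]
\label{lem:realize}
Let a contrast field $A$ be given on $\Gr_k(\R^d)$ for each $0<k<d$. There is a one-block network with $d$ matched pairs such that $C(U)=A(U)^2/d$ whenever $0<\dim U<d$. Before ablation its contrast has rank one, and a linear readout classifies every pair correctly.
\end{lemma}

\begin{proof}
Index inputs by $\sigma=\pm1$ and $z\in\{1,\dots,d\}$, and embed them as $H_0=(\sigma zI_d\mid0)\in\R^{d\times(d+1)}$. Pair $(+1,z)$ with $(-1,z)$, with $z$ uniform. After ablation $H_0=(\sigma z(I-P_U)\mid0)$. For $U\ne\R^d$ this is a continuous injective function of $(\sigma,z,U)$ on a compact set, so it is a homeomorphism onto its image. Let $A(0)$ be the matrix whose columns all equal $e_1$. By Tietze's theorem there is a continuous $\phi_1$ whose last column at this $H_0$ is $\frac12\sigma A(U)e_z$. With $W_1=I$ we get $F_U(\sigma,z)=\frac12\sigma A(U)e_z$, and the claims follow with the readout $e_1$.
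\end{proof}

\subsection{Low-Rank Support}

\begin{assumption}[Moving low-rank support]
\label{ass:rank}
For every ablation $U$, the contrasts $\delta_U$ of all the pairs lie in a subspace $\mathcal C_U$ of dimension at most $r$. Equivalently, $\rank C(U)\le r$.
\end{assumption}

This is the low-rank assumption of \cite{khemais1}, imposed on the contrast of each edited network. The support $\mathcal C_U$ need not be related to $\mathcal C_0$ or be chosen continuously. Theorem~\ref{thm:main} does not use the assumption, and Section~\ref{sec:robust} first relaxes it and then removes it.

\section{Collapse under Self-Repair}
\label{sec:collapse}

We set $\lambda_j=0$ for $j>d$.

\begin{theorem}[Flat spectrum]
\label{thm:main}
Let $r\ge1$.
\begin{enumerate}
\item[(a)] Let $p>r$ be an odd prime, let $k\ge2p(p+r-2)+2$, and let $d-k$ be a positive multiple of $2p$. Every contrast field on $\Gr_k(\R^d)$ has a point $U$ with $\lambda_1(C(U))=\lambda_{r+1}(C(U))$.
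\item[(b)] For every residual network and every distribution of matched pairs, some ablation $U$ of rank at most $12r^2$ satisfies $\lambda_1(C(U))=\lambda_{r+1}(C(U))$. For $r=1$, rank at most $2$ suffices.
\end{enumerate}
\end{theorem}

We deduce this from the following statement, which is proved in Section~\ref{sec:cover}.

\begin{theorem}[Covering theorem]
\label{thm:cover}
Let $p$ be an odd prime, $1\le r<p$, $n$ a positive multiple of $p$, and $a>p(p+r-2)$. Let $Q$ be the bundle over $B=\Gr_a(\C^{a+n})$ with fiber $E^\perp$ at $E$. Then $B$ cannot be covered by $r$ open sets over each of which $Q$ has a complex subbundle of rank not divisible by $p$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose that $\lambda_1>\lambda_{r+1}$ everywhere. The positive part
\[
A(U)=\bigl(C(U)-\lambda_{r+1}(C(U))\,I\bigr)_+
\]
is then a contrast field that is nowhere zero and has rank at most $r$.

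Write $k=2a+t$ with $t\in\{0,1\}$, and $d-k=2n$. Then $a>p(p+r-2)$ and $p\mid n$. Identify $\R^d$ with $\R^t\oplus\C^{a+n}$ and restrict to the subspaces $U=\R^t\oplus E$ with $E\in B$. For these, $U^\perp=Q_E$. Let $J$ be multiplication by $i$. The operator $A+JAJ^{-1}$ on $Q_E$ is Hermitian, positive semidefinite and nonzero. Its range is the complex span of the range of $A$. Its eigenvalues $\mu_1\ge\dots\ge\mu_n$ therefore satisfy $\mu_1>0=\mu_{r+1}$.

Hence the open sets $O_j=\{\mu_j>\mu_{j+1}\}$, $1\le j\le r$, cover $B$. Over $O_j$ the top $j$ eigenvectors span a subbundle of rank $j$, and $0<j<p$. This contradicts Theorem~\ref{thm:cover}.

(b) If $d$ is at most the stated bound, take $U=\R^d$. Otherwise, suppose first that $r\ge2$. Bertrand's postulate gives a prime with $r<p<2r$. Among the $2p$ consecutive integers starting at $2p(p+r-2)+2$, choose $k\equiv d\pmod{2p}$. Then
\[
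k\le2p(p+r-1)+1\le2(2r-1)(3r-2)+1<12r^2<d,
\]
and (a) applies.

Now let $r=1$ and $d\ge3$, and suppose that $\lambda_1>\lambda_2$ at every ablation of rank $1$ or $2$. The top eigenline is then a continuous line in $U^\perp$. For odd $d$, rank one gives a line field on the even-dimensional sphere $S^{d-1}$, which does not exist. For $d=2m$, let $U$ range over complex lines. We obtain a real line subbundle of the quotient bundle $Q$ over $\C P^{m-1}$. It is trivial because the base is simply connected, and this contradicts $c_{m-1}(Q)\ne0$.
\end{proof}

\begin{corollary}[Exact collapse]
\label{cor:exact}
Under Assumption~\ref{ass:rank}, some ablation of rank at most $12r^2$ satisfies $F_U(x_A)=F_U(x_B)$ for every matched pair.
\end{corollary}

\begin{proof}
At the subspace of Theorem~\ref{thm:main}(b), $\lambda_1=\lambda_{r+1}=0$.
\end{proof}

\subsection{A robust form}
\label{sec:robust}

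\begin{corollary}[Eckart--Young under self-repair]
\label{cor:robust}
Let $0\le r\le s$ and $s\ge1$. Suppose that for each ablation $U$ of rank at most $12s^2$ there is a subspace $\mathcal C_U$ of dimension at most $r$ with $\E\operatorname{dist}(\delta_U,\mathcal C_U)^2\le\eta^2$. Then one such ablation satisfies
\[
\E(\psi^\top\delta_U)^2\le\frac{\eta^2}{s-r+1}\,\|\psi\|^2\qquad\text{for all }\psi\in\R^d .
\]
\end{corollary}

\begin{proof}
The hypothesis gives $\sum_{j>r}\lambda_j(C(U))\le\eta^2$, so $\lambda_{s+1}(C(U))\le\eta^2/(s-r+1)$. Apply Theorem~\ref{thm:main}(b) with $s$ in place of $r$, and then \eqref{eq:readout}.
\end{proof}

\begin{corollary}[Arbitrary conditionals]
\label{cor:all}
Suppose that $\|F_U(x)\|\le\rho$ for all $U$ and $x$, as holds with a final RMSNorm. For any $\gamma,\varepsilon>0$ there is an ablation of rank at most $192\rho^4/(\varepsilon^2\gamma^4)$ after which every unit readout satisfies $\Pr\bigl[|\psi^\top\delta_U|\ge\gamma\bigr]\le\varepsilon$.
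\end{corollary}

\begin{proof}
Take $r=0$, $\eta=2\rho$ and $s=\lfloor4\rho^2/(\varepsilon\gamma^2)\rfloor$ in Corollary~\ref{cor:robust}, and use Markov's inequality. If $s=0$, take $U=0$.
\end{proof}

\begin{remark}[Other targets]
The proof of Theorem~\ref{thm:main}(b) uses only that $C$ is a contrast field. One may therefore sum the contrast matrices over layers and positions, and collapse all of them at once under a joint rank bound. One may also replace $\delta_U$ by $F_U(x)-(I-P_U)G(x)$, where $G(x)$ is the state that an activation patch produces in the unedited network. If this discrepancy always spans at most $r$ directions, then some ablation of rank at most $12r^2$ reproduces the patch on every input, up to the component of $G(x)$ in $U$.
\end{remark}

\section{The Covering Theorem}
\label{sec:cover}

We keep the notation of Theorem~\ref{thm:cover} and put $m=a+n$. A cover forces a certain stable homotopy class to vanish (Lemma~\ref{lem:vanish}). The algebraic image of that class is nonzero (Lemma~\ref{lem:algebra}). A weight argument shows that the algebraic image detects the class (Lemma~\ref{lem:sparse}).

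\subsection{Three results from topology}

We use spectra parametrized by a base space; see \cite{cj} for fiberwise stable homotopy theory. Here $\Sph$ is the constant sphere spectrum, $\wedge$ is the fiberwise smash product, and $\Gamma$ is the spectrum of sections. We write $E_l^{s,t}(X)$ for the Adams--Novikov spectral sequence at $p$. Thus
\[
E_2^{s,t}(X)=\Ext^{s,t}_{BP_*BP}(BP_*,BP_*X),\qquad d_l\colon E_l^{s,t}\to E_l^{s+l,\,t+l-1}.
\]

\begin{fact}[Transfer \cite{bg}]
\label{fact:transfer}
Let $Z\to B$ be a bundle over a finite complex, whose fiber is a closed manifold $M$ and whose structure group is a compact Lie group acting smoothly. There is a map $\Sph\to\Sigma_B^\infty Z_+$ over $B$ whose composite with the projection to $\Sph$ has degree $\chi(M)$ on every fiber.
\end{fact}

\begin{fact}[Adams maps \cite{sullivan}]
\label{fact:adams}
For $q$ prime to $p$, the $p$-completed spaces $BU(j)^\wedge_p$ have self-equivalences that act on $H^{2i}(-;\Fp)$ as $q^i$ and commute up to homotopy with the Whitney sum maps.
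\end{fact}

\begin{fact}[Geometric boundary theorem {\cite[Theorem 2.3.4]{ravenel}}]
\label{fact:boundary}
Let $X'\to Y\to X\xrightarrow{f}\Sigma X'$ be a cofiber sequence of finite spectra with $BP_*f=0$. Let $\partial\colon E_2^{s,t}(X)\to E_2^{s+1,t}(X')$ be the connecting map. If a permanent cycle $\xi$ represents $x\in\pi_{t-s}X_{(p)}$, then $\partial\xi$ is a permanent cycle representing $f_*x$.
\end{fact}

Here ``represents'' means that $x$ has filtration at least $s$ and has the same image as $\xi$ in $E_\infty^{s,t}$. Signs will not matter.

\subsection{The obstruction class}

Let $\PP(Q)\to B$ be the bundle of complex lines in $Q$, and put $\cP=\Sigma_B^\infty\PP(Q)_+$. Define $\cI$ and $e$ by the cofiber sequence
\[
\cI\longrightarrow\cP\longrightarrow\Sph\xrightarrow{\ e\ }\Sigma\cI .
\]
The fibers of $\cI$ are equivalent to the reduced suspension spectrum of $\C P^{n-1}$. Smashing with $\cI^{\wedge i}$ and taking sections gives cofiber sequences
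\begin{equation}
\label{eq:cofiber}
X_{i+1}\to Y_i\to X_i\to\Sigma X_{i+1},\qquad X_i=\Gamma(\cI^{\wedge i}),\quad Y_i=\Gamma(\cP\wedge\cI^{\wedge i}).
\end{equation}
The first $r$ boundary maps carry $1\in\pi_0X_0$ to $e^{\wedge r}\in\pi_{-r}X_r$.

\begin{lemma}[A cover kills the class]
\label{lem:vanish}
If $B$ has a cover of the kind excluded by Theorem~\ref{thm:cover}, then $e^{\wedge r}=0$ after localization at $p$.
\end{lemma}

\begin{proof}
After a fine triangulation we may replace the open sets by subcomplexes $B_1,\dots,B_r$ that still cover $B$. Let $Q_j$ be the subbundle over $B_j$. Fact~\ref{fact:transfer} gives a composite
\[
\Sph\to\Sigma^\infty_{B_j}\PP(Q_j)_+\to\cP\to\Sph
\]
over $B_j$, of fiber degree $\rank Q_j$. It is a $p$-local equivalence, so $\cP\to\Sph$ splits $p$-locally over $B_j$, and $e$ vanishes there. Thus $e$ lifts to a class relative to $B_j$. The product of the $r$ lifts is a class relative to $B_1\cup\dots\cup B_r=B$, so it is zero. Its image is $e^{\wedge r}$.
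\end{proof}

We next describe \eqref{eq:cofiber} in homology. Put
\[
R=H^*(B;\Fp),\quad S=H^*(\PP(Q);\Fp),\quad M_i=H_*(X_i;\Fp),\quad N_i=H_*(Y_i;\Fp).
\]
Thus $M_0=R$, with the grading reversed. The space $B$ is simply connected and has only even cells. If $\cG$ is $\cI^{\wedge i}$ or $\cP\wedge\cI^{\wedge i}$, its fiber $\cG_b$ also has only even cells. Filtering $B$ by skeleta shows that $\Gamma\cG$ is a finite spectrum with even cells. The spectral sequence
\begin{equation}
\label{eq:ahss}
H^*(B;\Fp)\otimes H_*(\cG_b;\Fp)\ \Longrightarrow\ H_*(\Gamma\cG;\Fp)
\end{equation}
collapses by parity, so its target is a free $R$-module. By parity again, the boundary maps of \eqref{eq:cofiber} vanish in $BP$-homology and in mod $p$ homology. We obtain exact sequences of free $R$-modules
\begin{equation}
\label{eq:ses}
0\to M_{i+1}\to N_i\to M_i\to0 .
\end{equation}
The fiberwise cap product makes $\cP$ a module over its fiberwise dual, whose spectrum of sections is the dual of $\PP(Q)_+$. Hence the action of $R$ on $N_i$ extends to an action of $S$.

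Let $D$ be the operation induced on homology and cohomology by the Steenrod power $P^1\colon H\Fp\to\Sigma^{2p-2}H\Fp$. It commutes with the maps of \eqref{eq:ses} and satisfies $D^p=0$. By the Cartan formula it obeys the Leibniz rule for all the products and actions above. On a cohomology class $y$ of degree two, $Dy=y^p$.

\subsection{The algebraic obstruction}

For a module $M$ over $\Lambda=\Fp[D]/(D^p)$, the Tate groups are
\[
\widehat H^i(M)=
\begin{cases}
\ker D/\im D^{p-1},& i\text{ even},\\
\ker D^{p-1}/\im D,& i\text{ odd}.
\end{cases}
\]
Short exact sequences induce long exact sequences, with connecting maps $\partial$. The periodic resolution of $\Fp$ gives natural maps $\Ext^i_\Lambda(\Fp,M)\to\widehat H^i(M)$ that commute with $\partial$.

Let $y_1,\dots,y_n$ be the Chern roots of $Q$, where $y_1$ belongs to the tautological line over $\PP(Q)$. Put
\[
\theta=c_n(Q)^p=(y_1\cdots y_n)^p\in R .
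\]
Since $D\theta=0$, multiplication by $\theta$ acts on the Tate groups below and commutes with $\partial$.

\begin{lemma}[Annihilation]
\label{lem:kill}
Let $N$ be an $S$-module with an operator $D$ that satisfies the Leibniz rule and $D^p=0$. Then $\theta\,\widehat H^i(N)=0$ for all $i$.
\end{lemma}

\begin{proof}
The polynomial
\[
b=-\,y_1^p\sum_{\substack{I\subseteq\{2,\dots,n\}\\|I|=p-1}}\ \prod_{j\in I}y_j\prod_{j\in\{2,\dots,n\}\setminus I}y_j^p
\]
is symmetric in $y_2,\dots,y_n$, so it defines an element of $S$. Since $Dy_j=y_j^p$ and $D(y_j^p)=0$,
\[
D^{p-1}b=-(p-1)!\binom{n-1}{p-1}\theta=\theta .
\]
The last step uses Wilson's theorem, Lucas' theorem and $p\mid n$. If $Dz=0$, then $\theta z=D^{p-1}(bz)$. If $D^{p-1}z=0$, then $p-1$ applications of the Leibniz rule give $\theta z=(D^{p-1}b)z\equiv b\,D^{p-1}z=0$ modulo $\im D$.
\end{proof}

The next lemma is the reason the final bound does not depend on $n$.

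\begin{lemma}[A test module]
\label{lem:test}
There are an $R$-module $V$, with an operator $D$ satisfying the Leibniz rule and $D^p=0$, and an element $\omega_0\in V$, such that $D\omega_0=0$ and $\theta^r\omega_0\notin\im D$.
\end{lemma}

\begin{proof}
Let $V=\bigwedge^n\bigl(\Fp[y]/(y^m)\bigr)$. Symmetric polynomials in $y_1,\dots,y_n$ act on $V$, with $y_j$ multiplying the $j$th tensor factor. By the bialternant formula for Schur polynomials, $V$ is generated by $1\wedge y\wedge\dots\wedge y^{n-1}$. The same formula shows that the complete symmetric polynomial $h_j$ sends this generator to $1\wedge\dots\wedge y^{n-2}\wedge y^{n-1+j}$, which is zero for $j>a$. The ring $R$ is the quotient of the symmetric polynomials by these $h_j$, so $V$ is an $R$-module.

Put $Dy^u=u\,y^{u+p-1}$ and extend $D$ to wedges as a derivation. The Leibniz rule over $R$ holds. Also $D^p=0$, because $D^p$ is again a derivation and $D^2y=0$.

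For $0\le j\le r$ consider the set of exponents
\[
\Omega_j=\bigl\{\,pl+(p-1)i\ :\ j\le l<j+n/p,\ \ 1\le i\le p\,\bigr\}.
\]
The residue of an exponent modulo $p$ determines $i$, and then $l$ is determined, so $|\Omega_j|=n$. The largest exponent that occurs is
\[
p(r+n/p-1)+p(p-1)=n+p(p+r-2)<m .
\]
Thus $\omega_j=\bigwedge_{u\in\Omega_j}y^u$, taken in increasing order, is a member of the monomial basis of $V$. Multiplication by $\theta$ raises every exponent by $p$, so $\theta^r\omega_0=\omega_r$.

Applying $D$ to the factor with exponent $u=pl+(p-1)i$ gives $-i\,y^{u+p-1}$. For $i<p$ this repeats another factor of $\omega_j$, and for $i=p$ the coefficient is zero. Hence $D\omega_j=0$.

Finally, $\omega_r$ can occur in $Dw$, for a basis wedge $w$, only if $w$ is obtained from $\omega_r$ by lowering one exponent $u=pl+(p-1)i$ to $u-(p-1)\notin\Omega_r$. This forces $i=1$. The coefficient is then $\pm pl=0$. So no element of $\im D$ involves $\omega_r$.
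\end{proof}

\begin{lemma}[Algebraic nonvanishing]
\label{lem:algebra}
For the sequences \eqref{eq:ses}, the class $\partial^r[1]\in\widehat H^r(M_r)$ is nonzero.
\end{lemma}

\begin{proof}
The sequences \eqref{eq:ses} split over $R$, so they stay exact after applying $-\otimes_RV$. The Leibniz rule defines $D$ on the tensor products, with $D^p=0$. Put
\[
x_i=\partial^i[\omega_0]\in\widehat H^i(M_i\otimes_RV).
\]
The maps $z\mapsto z\otimes\omega_0$ commute with $D$ and send $\partial^i[1]$ to $x_i$. It therefore suffices to prove $x_r\ne0$.

Suppose that $x_r=0$. We show $\theta^{r-i}x_i=0$ by descending induction on $i$. If $\theta^{r-i-1}x_{i+1}=0$, then $\theta^{r-i-1}x_i$ lies in the kernel of $\partial$, so it comes from $\widehat H^i(N_i\otimes_RV)$. By Lemma~\ref{lem:kill} it is killed by $\theta$. At $i=0$ we obtain $\theta^r\omega_0\in\im D^{p-1}$, which contradicts Lemma~\ref{lem:test}.
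\end{proof}

\subsection{From algebra to homotopy}

\begin{lemma}[No short differentials]
\label{lem:sparse}
In the Adams--Novikov spectral sequence of $X_r$, $d_l=0$ for $2\le l\le2p-2$.
\end{lemma}

\begin{proof}
Let $X$ be the $p$-completion of $X_r$. Since $X_r$ is finite, completion tensors the spectral sequence with $\Z_p$, which is faithfully flat over $\Z_{(p)}$. It suffices to treat $X$. Fix a primitive root $q$ modulo $p$.

\emph{Step 1: a self-map of the bundle.} Consider the Whitney sum maps
\[
BU(a)\times BU(1)\times BU(n-1)\longrightarrow BU(a)\times BU(n)\longrightarrow BU(m).
\]
Taking homotopy fibers over $BU(m)$ gives $\PP(Q)\to B$. All these spaces are simply connected, so completion preserves the fiber sequences. Apply Fact~\ref{fact:adams} and choose a homotopy for each of the two squares. This gives a self-equivalence of the fibration $\PP(Q)^\wedge_p\to B^\wedge_p$. The cohomology rings of its base and of its fiber are generated by Chern classes, so the equivalence acts on $H^{2i}$ of each as $q^i$.

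\emph{Step 2: a self-map of $X$.} Build $\cI^{\wedge r}$ from the completed fibration and complete it fiberwise. Call the result $\widehat\cG$. Its pullback to $B$ is the fiberwise completion of the original $\cI^{\wedge r}$.

Restriction $\Gamma(B^\wedge_p;\widehat\cG)\to\Gamma(B;\widehat\cG)=X$ is an equivalence. Indeed, both sides are $p$-complete, so it suffices to check this modulo $p$. There the Postnikov layers of the fiber have finite $p$-groups as coefficients, and $B\to B^\wedge_p$ is a map of simply connected spaces that induces an isomorphism on cohomology with such coefficients. The same comparison identifies $H\Fp\wedge X$ with $\Gamma(B^\wedge_p;H\Fp\wedge\widehat\cG)$.

The equivalence of Step 1 therefore induces a self-equivalence $\Psi$ of $X$, compatible with \eqref{eq:ahss}. We take $\Psi$ to be pushforward, so that it acts on $H^{2i}(B)\otimes H_{2u}(\widehat\cG_b)$ as $q^{-i}q^{u}$. This term has homological degree $2(u-i)$. Hence the only eigenvalue of $\Psi$ on $H_{2j}(X;\Fp)$ is $q^j$.

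\emph{Step 3: splitting.} The ring $[X,X]$ is a finitely generated $\Z_p$-module. Its commutative subalgebra $\Z_p[\Psi]$ is therefore a finite product of local rings, and the corresponding idempotents split $X$ into a wedge. On the mod $p$ homology of each summand, $\Psi$ has only one eigenvalue, because two nonunits of a local ring cannot differ by a unit. Since $q$ is a primitive root, that homology lies in one residue class of degrees modulo $2p-2$.

The $BP$-homology of the summand is a direct summand of a finitely generated free $BP_*\otimes\Z_p$-module. Its reduction modulo $(p,v_1,v_2,\dots)$ is the mod $p$ homology. By the graded Nakayama lemma it lies in the same residue class of degrees. The algebra $BP_*BP$ is concentrated in degrees divisible by $2p-2$, so $E_2^{s,t}$ of the summand is nonzero for only one residue class of $t$. As $d_l$ raises $t$ by $l-1$, it vanishes for $2\le l\le2p-2$.
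\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Fact~\ref{fact:boundary} to the first $r$ sequences \eqref{eq:cofiber}. The class $\xi=\partial^r[1]\in E_2^{r,0}(X_r)$ is a permanent cycle that represents $e^{\wedge r}$.

There is a map of Hopf algebroids
\[
(BP_*,BP_*BP)\longrightarrow\bigl(\Fp,\ \Fp[t_1]/(t_1^p)\bigr)
\]
that kills $p$, all $v_i$, and all $t_i$ with $i\ge2$. Its target is dual to $\Lambda$. For a finite spectrum with even cells, it carries $BP$-homology to mod $p$ homology, with the dual of $t_1$ acting as $\pm D$. In particular it carries the $BP$-homology sequences of \eqref{eq:cofiber} to \eqref{eq:ses}. The induced maps on cobar complexes commute with connecting maps, so $\xi$ maps to $\partial^r[1]\in\widehat H^r(M_r)$. By Lemma~\ref{lem:algebra}, $\xi\ne0$.

A differential $d_l$ with target in filtration $r$ can be nonzero only if $l\le r<p$. By Lemma~\ref{lem:sparse} there is none. So $\xi$ is nonzero in $E_\infty$, and $e^{\wedge r}$ is nonzero $p$-locally. Lemma~\ref{lem:vanish} now excludes the cover.
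\end{proof}

\begin{remark}[Hermitian forms]
Take $n=p$ and $r=p-1$, and use the cover by eigenvalue gaps. It follows that every continuous field of Hermitian forms on the $p$-planes of $\C^m$ is somewhere scalar, provided $m\ge2p^2-2p+1$. This is a Hermitian analogue of \cite[Theorem 2]{dk} in odd prime dimension, with an explicit bound.
\end{remark}

\section{The Price of Self-Repair}
\label{sec:price}

A conditional with a fixed support of dimension $r$ is collapsed by any ablation that contains the support, so every rank $k\ge r$ works. A moving support can do exponentially better against half of all ranks.

\begin{theorem}[Exponential self-repair]
\label{thm:hydra}
For all $d>r\ge1$ there is a network of width $d$, with matched pairs satisfying Assumption~\ref{ass:rank}, that is not collapsed by any ablation of rank $k$ such that
\[
k<r,\qquad\text{or}\qquad k\le2^{r-1}\ \text{ and }\ d-k\text{ is odd}.
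\]
\end{theorem}

We need one more quoted result.

\begin{fact}[{\cite[Corollary 3.4]{kw}}]
\label{fact:kw}
Let $Z\to B$ be a Hurewicz fibration with $c$-connected fibers over a connected complex of dimension at most $2c+1$. Its stable cohomotopy Euler class is the map from $\Sph$ to the cofiber of $\Sigma_B^\infty Z_+\to\Sph$. If this class vanishes, the fibration has a section.
\end{fact}

\begin{lemma}[Few lines suffice]
\label{lem:lines}
Let $1\le k\le2^{r-1}$, and let $n=d-k$ be odd and positive. There is a contrast field on $\Gr_k(\R^d)$ of trace one and rank at most $r$.
\end{lemma}

\begin{proof}
If $n=1$, use the projector onto $U^\perp$. If $k=1$, then $d$ is even, and we use the projector onto $JU$ for an orthogonal complex structure $J$. Assume now that $n\ge3$ and $k\ge2$.

In this proof $B=\Gr_k(\R^d)$, and $P\to B$ is the bundle of real lines in $U^\perp$. Its fiber $\R P^{n-1}$ is connected and has Euler characteristic $1$. By Fact~\ref{fact:transfer}, the map $\Sigma_B^\infty P_+\to\Sph$ splits.

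Put $c_j=2^j(n+2)-3$. We claim that the $c_j$-skeleton of $B$ is covered by $j+1$ relatively open sets over each of which $P$ has a section. For $j=0$ this holds because a vector bundle of rank $n$ has a nowhere zero section over the $(n-1)$-skeleton.

Assume the claim for $c=c_j$. Replace the inclusion of the $c$-skeleton by its path fibration $Z\to B$, whose fibers are $(c-1)$-connected. The fiberwise join $Z*_BP$ is a fibration with $(c+1)$-connected fibers. It contains $P$, so its stable projection to $\Sph$ splits and its Euler class vanishes. By Fact~\ref{fact:kw} it has a section over the skeleton of dimension $2c+3=c_{j+1}$.

This section covers that skeleton by two open sets $O$ and $O'$, with a section of $Z$ over $O$ and a section of $P$ over $O'$. The section of $Z$ is a deformation of $O$, inside $B$, into the $c$-skeleton. Pull back the $j+1$ given open sets along the end of the deformation. By homotopy lifting, $P$ has a section over each of the resulting sets. Adding $O'$ proves the claim.

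Finally $c_{r-1}\ge k(n+2)-3\ge kn=\dim B$. So $B$ is covered by $r$ open sets carrying continuous rank-one projectors $\Pi_i(U)$ with range in $U^\perp$. For a subordinate partition of unity $(\varphi_i)$, the field $\sum_i\varphi_i\Pi_i$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hydra}]
Fix a projector $\Pi$ of rank $r$. For $0<k<r$ put $A(U)=(I-P_U)\Pi(I-P_U)$, which is nonzero because $U$ cannot contain the range of $\Pi$. For $r\le k\le2^{r-1}$ with $d-k$ odd and positive, use Lemma~\ref{lem:lines}. For all other ranks $0<k<d$ put $A=0$. Now apply Lemma~\ref{lem:realize}.
\end{proof}

\begin{corollary}[Worst-case rank]
\label{cor:K}
Let $K(r)$ be the least integer such that every conditional satisfying Assumption~\ref{ass:rank}, in every residual network, is collapsed by some ablation of rank at most $K(r)$. Then
\[
r+1\le K(r)\le12r^2,\qquad K(1)=2 .
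\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}(b). For the lower bound, take $d-r$ odd in Theorem~\ref{thm:hydra} and note that $r\le2^{r-1}$.
\end{proof}

\begin{remark}[A larger ablation can do less]
Take $r$ large and $d>2^{r-1}$. Some ablation of rank at most $12r^2$ collapses the network of Theorem~\ref{thm:hydra}. Enlarging it by one direction, in any way, brings the contrast back. Khemais \cite{khemais1} observed a different failure of monotonicity in trained networks, where enlarging an ablation reversed the surviving branch.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{What is established, and how far it reaches.}
Theorem~\ref{thm:main} uses two properties of an ablated network: its state depends continuously on the removed subspace, and it is orthogonal to that subspace. The theorem therefore holds at any depth and however large the interaction terms of \cite{khemais1,khemais2} may be. It concerns one subspace removed from all write-ins, whereas the experiments of \cite{khemais1} choose a separate subspace for each component.

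Exact low rank under every ablation is an idealization. For a trained network the relevant statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:robust}, and they are informative only when the rank bound is below the width. The lower bound is a worst-case statement. Its network has a general continuous block, and we do not claim that training produces one like it. We report no experiments.

\paragraph{What remains open.}
The growth of $K(r)$ is undetermined between linear and quadratic. The proof gives no efficient way to find the subspace, and nothing in it places the subspace near the directions measured before the edit. It also does not select the surviving branch or protect unrelated behavior, so the question of steering polarity raised in \cite{khemais1} is not settled here.

\section{Conclusion}
\label{sec:conclusion}

The usual argument for a low-rank ablation assumes that the representation stays in place while it is removed. For the existence of a collapsing edit, that assumption is unnecessary. Self-repair can move a conditional, and it can raise the rank needed to remove it. As long as the conditional stays within $r$ directions, however, an ablation of rank at most $12r^2$ removes it on every matched pair, in a network of any size.

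\begin{thebibliography}{99}

\bibitem{ahmad} A.~Ahmad, P.~Seth and V.~K.~Sankarapu. Every ablation is a dose: counterweights and the semblance of self-repair. arXiv:2610.02173, 2026.

\bibitem{arditi} A.~Arditi, O.~Obeso, A.~Syed, D.~Paleka, N.~Panickssery, W.~Gurnee and N.~Nanda. Refusal in language models is mediated by a single direction. \emph{NeurIPS}, 2024.

\bibitem{bg} J.~C.~Becker and D.~H.~Gottlieb. The transfer map and fiber bundles. \emph{Topology} 14, 1975.

\bibitem{leace} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff and S.~Biderman. LEACE: perfect linear concept erasure in closed form. \emph{NeurIPS}, 2023.

\bibitem{bh} P.~Boavida de Brito and G.~Horel. Galois symmetries of knot spaces. \emph{Compositio Math.} 157, 2021.

\bibitem{bit} D.~Burago, S.~Ivanov and S.~Tabachnikov. Topological aspects of the Dvoretzky theorem. arXiv:0907.5041, 2009.

\bibitem{ch} J.~Cirici and G.~Horel. \'Etale cohomology, purity and formality with torsion coefficients. \emph{J. Topology} 15, 2022.

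\bibitem{cj} M.~C.~Crabb and I.~M.~James. \emph{Fibrewise Homotopy Theory}. Springer, 1998.

\bibitem{dk} V.~L.~Dol'nikov and R.~N.~Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. arXiv:1009.0392, 2010.

\bibitem{eckart} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika} 1, 1936.

\bibitem{eq} B.~Elias and Y.~Qi. A categorification of quantum $\mathfrak{sl}(2)$ at prime roots of unity. \emph{Adv. Math.} 299, 2016.

\bibitem{hmm} M.~Hirsch, M.~Magill and A.~Mas-Colell. A geometric approach to a class of equilibrium existence theorems. \emph{J. Math. Econom.} 19, 1990.

\bibitem{hlm} S.~Y.~Husseini, J.-M.~Lasry and M.~Magill. Existence of equilibrium with incomplete markets. \emph{J. Math. Econom.} 19, 1990.

\bibitem{khemais1} A.~Khemais. A theory of conditional collapse under low-rank weight-space ablations: I. The single-block theory and synthetic validation. arXiv:2608.03620, 2026.

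\bibitem{khemais2} A.~Khemais. Cross-layer interaction under weight-space ablation: a closed-form attention Jacobian bound and a test on a real pretrained model. arXiv:2608.03629, 2026.

\bibitem{kw} J.~R.~Klein and E.~B.~Williams. Homotopical intersection theory, I. \emph{Geom. Topol.} 11, 2007. Numbering as in arXiv:math/0512479.

\bibitem{labunets} A.~Labunets. Refusal geometry reflects refusal training: diverse refusal prefixes can raise stable rank and weaken refusal vector ablation attacks. arXiv:2608.25390, 2026.

\bibitem{mcgrath} T.~McGrath, M.~Rahtz, J.~Kram\'ar, V.~Mikulik and S.~Legg. The Hydra effect: emergent self-repair in language model computations. arXiv:2307.15771, 2023.

\bibitem{ravenel} D.~C.~Ravenel. \emph{Complex Cobordism and Stable Homotopy Groups of Spheres}. 2nd ed., AMS Chelsea, 2004.

\bibitem{inlp} S.~Ravfogel, Y.~Elazar, H.~Gonen, M.~Twiton and Y.~Goldberg. Null it out: guarding protected attributes by iterative nullspace projection. \emph{ACL}, 2020.

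\bibitem{schwarz} A.~S.~Schwarz. The genus of a fiber space. \emph{Amer. Math. Soc. Transl.} (2) 55, 1966.

\bibitem{sullivan} D.~Sullivan. Genetics of homotopy theory and the Adams conjecture. \emph{Ann. of Math.} 100, 1974.

\end{thebibliography}

\end{document}
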